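\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\spn}{span}

\title[Deep KANs are Generically Identifiable]{Deep Kolmogorov--Arnold Networks \\ are Generically Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} We show that a generic Kolmogorov--Arnold network of any depth is determined by its function, up to permutations and affine changes of the hidden nodes. For polynomial edge functions of degree $r\geq 3$, we treat a range of architectures that includes all nonincreasing widths. Within this range, identifiability holds exactly when no hidden layer is more than $r$ times as wide as the preceding one. The positive result extends to splines, including cubic splines, even if the competing network has different knots. For analytic edge functions, we determine all generically identifiable architectures, and the function also determines the depth and the widths. A larger analytic network with the same function must contain every hidden node, up to reparametrization.

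\section{Introduction}

A Kolmogorov--Arnold network (KAN) carries a learnable univariate function on every edge, and adds the incoming values at every node. Liu et al.\ \cite{liu} obtained the architecture by stacking the layers that appear in the Kolmogorov--Arnold representation theorem. The edge functions are usually cubic splines or polynomials \cite{liu,cheb}. A principal motivation is interpretability: after training, one inspects the edge functions and reads the hidden nodes as meaningful quantities.

This practice presupposes that the hidden nodes are determined by the function. They can always be permuted, rescaled and shifted. The identifiability problem asks whether anything else can be changed. For one hidden layer, it was answered only recently \cite{fronzi,shallow}. To our knowledge, it has remained open for two or more hidden layers, although depth is what distinguishes KANs from the classical representation.

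Our starting point is the work of Dahlgren, Marchetti and Kohn on polynomial residual networks \cite{dmk}. They recover the last preactivation by comparing terms of high degree, remove the last layer, and repeat. This does not apply directly to a KAN, whose output is a sum of several unknown functions of unknown nodes, all of the same degree. We separate the summands by first differentiating the equality of two networks with respect to a single edge function. We then compare degrees in the resulting linear identity. For polynomials we compare the highest terms, and for analytic functions the lowest terms of Taylor series.

In Section~\ref{sec:id}, we prove generic identifiability at every depth for polynomial, spline and analytic edge functions. A single output coordinate suffices, and the function need only be known on an open set. In Section~\ref{sec:over}, we show that the hidden nodes of a generic analytic network persist in larger networks that compute the same function.

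\section{Preliminaries}\label{sec:prelim}

Fix disjoint sets of nodes $V_0,\dots,V_L$, called \emph{layers}, with widths $d_l:=|V_l|\geq1$. The layers $V_1,\dots,V_{L-1}$ are \emph{hidden}. Throughout, $\Omega\subseteq\R^{d_0}$ is nonempty, open and connected.

\begin{definition}
A \emph{KAN} of depth $L$ consists of biases $b_v$ and univariate \emph{edge functions} $\varphi_{vu}$, for $v\in V_l$, $u\in V_{l-1}$ and $1\leq l\leq L$. Its \emph{node functions} are $h_v:=x_v$ for $v\in V_0$, and
\[
h_v:=b_v+\sum_{u\in V_{l-1}}\varphi_{vu}(h_u)\qquad\text{for }v\in V_l,\ l\geq1.
\]
Its \emph{network function} is $(h_v)_{v\in V_L}$.
\end{definition}

A \emph{symmetry} permutes each hidden layer and replaces each hidden $h_v$ by $a_vh_v+c_v$, where $a_v\neq0$. It does so by changing $b_v$, scaling the incoming edge functions, and precomposing the outgoing ones with the inverse affine map. Constants may be moved between an edge function and the bias at its end. Two KANs are \emph{equivalent on $\Omega$} if, after a symmetry, they have the same node functions on $\Omega$, and corresponding edge functions out of each node $u$ differ by constants on $h_u(\Omega)$.

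We consider three classes of edge functions. In a \emph{polynomial KAN} of degree $r$, they are polynomials of degree at most $r$ without constant term. Their coefficients and the biases form a vector space $\Theta$. The \emph{parametrization} $\psi$ sends $\theta\in\Theta$ to its network function, and the \emph{fiber} over $\theta$ is $\psi^{-1}(\psi(\theta))$. The fiber contains the \emph{orbit} of $\theta$ under the symmetries.

In a \emph{spline KAN} of degree $r$, each edge has a fixed finite set of knots $\kappa$, and we add to its polynomial a linear combination of the functions $\max(t-\kappa,0)^r$. In both classes, a property is \emph{generic} if it holds outside a proper algebraic subset of the parameter space.

In an \emph{analytic KAN} on $\Omega$, each $\varphi_{vu}$ is real analytic on an open interval containing $h_u(\Omega)$. This class is infinite-dimensional, and we use the following notion.

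\begin{definition}\label{def:order}
For $x\in\Omega$, expand every $\varphi_{vu}$ at $h_u(x)$. We call $x$ an \emph{$r$-free point} if the Taylor coefficients of orders $1,\dots,r$ of all the edges are algebraically independent over the field generated by those of higher order. The network is \emph{generic to order $r$} if its $r$-free points are dense in $\Omega$.
\end{definition}

\begin{lemma}\label{lem:prevalent}
Take any KAN whose edge functions are analytic on $\R$, and add to its edge functions and biases those of a polynomial KAN $\theta\in\Theta$ of degree $r$. For Lebesgue-almost every $\theta$, the result is generic to order $r$.
\end{lemma}

\begin{proof}
Fix $x$. Let $\tau$ be the list of values $h_v(x)$, $v\notin V_0$, and let $\alpha$ be the list of Taylor coefficients of orders $1,\dots,r$. The map $\theta\mapsto(\tau,\alpha)$ is a diffeomorphism onto a Euclidean space. Indeed, $(\tau,\alpha)$ prescribes the first $r$ derivatives of each added polynomial at a known point, and then prescribes the biases. The coefficients of order greater than $r$ depend only on $\tau$. For fixed $\tau$ they generate a countable field, over which almost every $\alpha$ is algebraically independent. The exceptional set is Borel, so it is null by Fubini's theorem. Now take the union over all rational $x$.
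\end{proof}

We do not know in advance that a competing network varies smoothly with the given one, so we differentiate algebraically. A \emph{derivation} of $\R$ or $\C$ is an additive self-map $D$ with $D(ab)=aDb+bDa$. Given elements that are algebraically independent over a subfield, there is a derivation that vanishes on the subfield and takes any prescribed values on those elements \cite[Ch.~VIII, \S5]{lang}. We apply $D$ to polynomials and formal power series coefficientwise. The product rule gives
\begin{equation}\label{eq:chain}
D\bigl(\varphi(h)\bigr)=(D\varphi)(h)+\varphi'(h)\,Dh
\end{equation}
for polynomials, and for series whenever $h$ has no constant term.

\section{Identifiability}\label{sec:id}

We state one theorem for each class. For the first two, set $s_l:=\min(d_0,\dots,d_{l-1})$. The widths are \emph{$r$-admissible} if, for every hidden layer $l$,
\[
d_l\,s_l\leq\binom{s_l+r-1}{r}
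\quad\text{and}\quad
(r,s_l,d_l)\notin\{(3,5,7),\,(4,3,5),\,(4,5,14)\}.
\]

\begin{theorem}\label{thm:poly}
Let $r\geq3$, and let the widths be $r$-admissible. The fiber over a generic polynomial KAN of degree $r$ equals its orbit if and only if
\begin{equation}\label{eq:growth}
d_l\leq r\,d_{l-1}\qquad\text{for every hidden layer }l.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:spline}
Let $r\geq3$, and let the widths be $r$-admissible and satisfy \eqref{eq:growth}. Take a generic spline KAN of degree $r$. Suppose that a second KAN has the same widths and the same network function on $\Omega$, and that its edge functions are $C^2$ and consist of finitely many polynomial pieces of degree at most $r$. Then the two networks are equivalent on $\Omega$.
\end{theorem}

In the third theorem, the competing network has arbitrary analytic edge functions, and its depth is not prescribed.

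\begin{theorem}\label{thm:analytic}
Consider two analytic KANs on $\Omega$ with the same network function, each with at most $N$ edges. Suppose that the first has depth $L\geq2$ and widths $d_0,\dots,d_{L-2}\geq2$, and is generic to some order $r>N(N+1)/2$. If the second has no more hidden nodes than the first, then the two have the same depth and widths, and are equivalent on $\Omega$.
\end{theorem}

If the first network has $n$ nodes, we may always take $N=n^2$. Thus one finite order suffices for each architecture, and Lemma~\ref{lem:prevalent} applies. The condition on the widths is necessary (Example~\ref{ex:narrow}).

The hypotheses of the first two theorems hold for familiar architectures.

\begin{corollary}
At every depth and output width, generic polynomial and spline KANs of degree $r\geq3$ are identifiable, in the sense of Theorems~\ref{thm:poly} and~\ref{thm:spline}, in each of the following cases:
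\begin{enumerate}
\item $d_0\geq d_1\geq\dots\geq d_{L-1}$;
\item $d_0\geq10$, and all hidden widths equal $2d_0+1$;
\item $d_0\geq 2$, and all hidden widths lie between $2$ and $(r+1)/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The quotient $\binom{s+r-1}{r}/s$ is nondecreasing in both $r$ and $s$. For $r=3$ it equals $(s+1)(s+2)/6$, which is at least $s$, and at least $2s+1$ when $s\geq10$. For $s=2$ it equals $(r+1)/2$. In each case no exceptional triple occurs and \eqref{eq:growth} holds.
\end{proof}

\begin{corollary}
For $r\geq3$ and $r$-admissible widths satisfying \eqref{eq:growth},
\[
\dim\psi(\Theta)=\sum_{l=1}^{L}d_l(r\,d_{l-1}+1)-2\sum_{l=1}^{L-1}d_l .
\]
\end{corollary}

\begin{proof}
The first sum is $\dim\Theta$. Generic node functions are nonconstant, so a generic orbit has two dimensions per hidden node. Apply Theorem~\ref{thm:poly}.
\end{proof}

\subsection{Comparison with shallow and fixed-activation networks}

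Fronzi \cite{fronzi} proves identifiability for scalar analytic KANs with one hidden layer of width $m\geq2$. He assumes at least $2m+2$ inputs, a rank condition, and that no outer function is a polynomial of degree at most two. The subsequent paper \cite{shallow} treats sparse nodes and few inputs, again for one hidden layer. Theorem~\ref{thm:analytic} allows any depth, already with two inputs, and recovers the architecture. The shallow results have the advantage of explicit conditions, which also cover some special networks that our genericity hypothesis excludes.

For networks with a fixed polynomial activation, see \cite{ktb,usevich,mm,kmmm} in the fully connected case and \cite{dmk} in the residual case. There, the activation is shared with the competing network and only the weights and biases are unknown. The Alexander--Hirschowitz theorem, which is the source of our admissibility condition, has been applied to such networks in \cite{ktb,mm}.

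Our Lemmas~\ref{lem:tangent} and~\ref{lem:compare} extend the degree comparisons in \cite[Lemmas~4.3 and~3.12]{dmk} from one summand to several. The principle that two representations of a generic object share their tangent directions goes back to Terracini, and is standard in the study of tensor decompositions \cite{cc}. Lemma~\ref{lem:bol} is a weighted form of Bol's bound on the rank of a planar web, and follows the classical filtration proof \cite{webs}.

\subsection{Proof of the polynomial theorem}

The necessity of \eqref{eq:growth} is shown in Example~\ref{ex:wide}. In this subsection we work over $\C$, with $r\geq3$ and with $r$-admissible widths satisfying \eqref{eq:growth}. A parameter is \emph{transcendental} if its coordinates are algebraically independent over $\Q$.

For $v\in V_l$, the polynomial $h_v$ has degree at most $R:=r^l$. Let $g_v$ be its homogeneous component of degree $R$. We use two conditions on layer $l$.
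\begin{itemize}
\item[(A)] If $\sum_{v\in V_l}g_v^{r-1}q_v=0$ with $\deg q_v\leq R$, then every $q_v$ is zero.
\item[(B)] For every $k\geq1$, the powers $h_v^k$, $v\in V_l$, are linearly independent modulo polynomials of degree at most $(k-1)R$.
\end{itemize}
By (A), the $g_v^{r-1}$ are linearly independent, and so are the $g_v^r$. In particular, the $g_v$ are nonzero and pairwise nonproportional. By (B), univariate polynomials $\chi_v$ of maximal degree $k\geq1$ satisfy
\begin{equation}\label{eq:gap}
\deg\sum_{v\in V_l}\chi_v(h_v)>(k-1)R.
\end{equation}
Hence such a sum is constant only if every $\chi_v$ is constant.

To verify (A), we use the Alexander--Hirschowitz theorem \cite{ah,bo}. It states that, for $r\geq3$ and general linear forms $\ell_1,\dots,\ell_m$ in $y_1,\dots,y_s$, the forms $y_i\ell_j^{r-1}$ span a space of dimension $\min\{ms,\binom{s+r-1}{r}\}$, unless $(r,s,m)$ is $(3,5,7)$, $(4,3,5)$, $(4,4,9)$ or $(4,5,14)$. The third triple violates the inequality in our definition. Thus admissibility makes these forms linearly independent for $(s,m)=(s_l,d_l)$.

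\begin{lemma}\label{lem:AB}
A transcendental parameter satisfies \textup{(A)} at every hidden layer, and \textup{(B)} at the layers $0,\dots,L-1$.
\end{lemma}

\begin{proof}
Condition (A), and condition (B) for a fixed $k$, assert that a matrix has full column rank. Its entries are integer polynomials in the parameter. It therefore suffices to find one parameter for which the rank is full.

For (A), put $s:=s_l$. In each layer $k<l$, we can make the first $s$ nodes equal to $x_1^{r^k},\dots,x_s^{r^k}$. We can then arrange that $g_v=\ell_v(y)$, where $y:=(x_1^R,\dots,x_s^R)$ and the $\ell_v$ are general linear forms. The ring $\C[x]$ is a free $\C[y]$-module with a basis of monomials. If $\deg q_v\leq R$, the coordinates of $q_v$ in this basis have degree at most one in $y$. A relation as in (A) thus splits into relations among the $\ell_v^{r-1}$ with linear or constant coefficients. The former are trivial by admissibility, and so are the latter, after multiplication by $y_1$.

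Condition (B) is clear for $l=0$. For $l\geq1$, keep the preceding layers transcendental, so that (B) holds at layer $l-1$ by induction. By \eqref{eq:growth}, there is a map $v\mapsto u(v)$ from $V_l$ to $V_{l-1}$ taking each value at most $r$ times. Set $h_v:=(h_{u(v)}-c_v)^r$, with distinct constants $c_v$. Then
\[
\sum_v a_vh_v^k=\sum_u\chi_u(h_u),\qquad \chi_u(t):=\sum_{v:\,u(v)=u}a_v(t-c_v)^{kr}.
\]
The top $r$ coefficients of $\chi_u$ are nonzero multiples of the sums $\sum_{u(v)=u} a_vc_v^i$, $0\leq i<r$. If some $a_v$ is nonzero, the Vandermonde determinant shows that some $\chi_u$ has degree at least $(k-1)r+1$. By \eqref{eq:gap} at layer $l-1$, the sum has degree greater than $(k-1)r\cdot r^{l-1}$, as required.
\end{proof}

We deduce Theorem~\ref{thm:poly} from the following statement.

\begin{theorem}\label{thm:master}
The complex fiber over a transcendental parameter is its orbit under the symmetries with complex coefficients.
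\end{theorem}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:poly}]
By Chevalley's theorem, the complex parameters whose fiber equals their orbit form a constructible set defined over $\Q$. This set contains a transcendental point, and hence a nonempty Zariski-open set defined over $\Q$. Shrink the latter so that all node functions are nonconstant. If $h_v$ and $a_vh_v+c_v$ are both real, then $a_v$ and $c_v$ are real. So the real fiber is the real orbit.
\end{proof}

To prove Theorem~\ref{thm:master}, we recover the last hidden layer from one output coordinate. Let $L\geq2$, $m:=d_{L-1}$ and $R:=r^{L-1}$. Write $h_1,\dots,h_m$ for the node functions of that layer, and $g_1,\dots,g_m$ for their leading forms. Let $\varphi_j$ be the edge function from $h_j$ to the first output, and $w_j$ its coefficient of $t^r$. At a transcendental parameter, $w_j\neq0$.

\begin{lemma}\label{lem:tangent}
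Let $\theta$ be transcendental, and let $\deg\chi_j\leq r$ and $\deg q_j\leq R$. If
\[
F:=\sum_j\bigl(\chi_j(h_j)+\varphi_j'(h_j)\,q_j\bigr)
\]
has degree at most $(r-1)R$, then its component of that degree lies in the span of $g_1^{r-1},\dots,g_m^{r-1}$.
\end{lemma}

\begin{proof}
Divide with remainder: $\chi_j=(\alpha_jt+\beta_j)\varphi_j'+\omega_j$, where $\deg\omega_j\leq r-2$. With $Q_j:=q_j+\alpha_jh_j+\beta_j$, we have
\[
F=\sum_j\varphi_j'(h_j)\,Q_j+\sum_j\omega_j(h_j),\qquad\deg Q_j\leq R.
\]
Suppose $e:=\max_j\deg Q_j\geq1$, and let $Q_{j,e}$ be the component of $Q_j$ of degree $e$. The component of $F$ of degree $(r-1)R+e$ is $r\sum_jw_jg_j^{r-1}Q_{j,e}$. It is nonzero by (A), a contradiction. So the $Q_j$ are constant, and the component of degree $(r-1)R$ is $r\sum_jw_jQ_jg_j^{r-1}$.
\end{proof}

Now let $\tilde\theta$ lie in the fiber over $\theta$, and mark its data with tildes. Then
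\begin{equation}\label{eq:same}
b+\sum_j\varphi_j(h_j)=\tilde b+\sum_i\tilde\varphi_i(\tilde h_i).
\end{equation}
The components of degree $rR$ give
\begin{equation}\label{eq:top}
\sum_jw_jg_j^r=\sum_i\tilde w_i\tilde g_i^r .
\end{equation}

\begin{lemma}\label{lem:leading}
If $\theta$ and $\tilde\theta$ are both transcendental, then, after a permutation, $\tilde g_j$ is a nonzero multiple of $g_j$ for every $j$.
\end{lemma}

\begin{proof}
Fix $j$. Let $D$ be a derivation of $\C$ that equals $1$ on the coefficient of $t^{r-1}$ in $\varphi_j$, and $0$ on all other coordinates of $\theta$. Applying it to \eqref{eq:same} gives
\[
h_j^{r-1}=D\tilde b+\sum_i\bigl((D\tilde\varphi_i)(\tilde h_i)+\tilde\varphi_i'(\tilde h_i)\,D\tilde h_i\bigr).
\]
Since $D$ does not raise degrees, Lemma~\ref{lem:tangent} for $\tilde\theta$ shows that $g_j^{r-1}$ is a linear combination of the $\tilde g_i^{r-1}$. Both families are linearly independent, so
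\[
S:=\spn(g_1^{r-1},\dots,g_m^{r-1})=\spn(\tilde g_1^{r-1},\dots,\tilde g_m^{r-1}).
\]

Next, let $D$ equal $1$ on $w_j$, and $0$ on all other coordinates of $\theta$. It kills $g_1,\dots,g_m$, so it maps $S$ into $S$. For each $i$, there are therefore constants $e_k$ with
\[
(r-1)\,\tilde g_i^{r-2}D\tilde g_i=\sum_ke_k\tilde g_k^{r-1}.
\]
Multiply by $\tilde g_i$ and apply (A) for $\tilde\theta$. This gives $(r-1)D\tilde g_i=e_i\tilde g_i$. Applying $D$ to \eqref{eq:top} now shows that $g_j^r$ is a linear combination of the $\tilde g_i^r$.

We may thus write $g_j^{r-1}=\sum_i\alpha_i\tilde g_i^{r-1}$ and $g_j^r=\sum_i\beta_i\tilde g_i^r$. It follows that
\[
\sum_i\tilde g_i^{r-1}(\alpha_ig_j-\beta_i\tilde g_i)=0,
\]
and (A) yields $\alpha_ig_j=\beta_i\tilde g_i$ for all $i$. Some $\alpha_i$ is nonzero, so $g_j$ is proportional to that $\tilde g_i$. Since the $g_j$ are pairwise nonproportional, this defines a permutation.
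\end{proof}

\begin{lemma}\label{lem:compare}
If $\theta$ is transcendental and $\tilde g_j=g_j$ for every $j$, then every difference $h_j-\tilde h_j$ is constant.
\end{lemma}

\begin{proof}
By \eqref{eq:top} and (A), we have $\tilde w_j=w_j$. Put $q_j:=h_j-\tilde h_j$, and suppose $e:=\max_j\deg q_j\geq1$. Then
\[
\sum_jw_j(h_j^r-\tilde h_j^r)=\sum_jw_jq_j\sum_{k=0}^{r-1}h_j^k\,\tilde h_j^{r-1-k}.
\]
The component of degree $(r-1)R+e$ is $r\sum_jw_jg_j^{r-1}q_{j,e}$, which is nonzero by (A). All other terms of \eqref{eq:same} have degree at most $(r-1)R$ and cannot cancel it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
We use induction on $L$. The case $L=1$ is immediate, so let $L\geq2$.

We first show that transcendental parameters are Zariski dense in the fiber. Let $\delta$ be the dimension of the image of $\psi$. The field $K$ generated by the coefficients of $\psi(\theta)$ has transcendence degree $\delta$ over $\Q$. Each irreducible component $Z$ of the fiber is defined over $\overline K$, and $\dim Z\geq\dim\Theta-\delta$ by the fiber-dimension theorem. As $\overline K$ is countable, the points $\tilde\theta\in Z$ that lie on no proper subvariety of $Z$ defined over $\overline K$ are Zariski dense in $Z$. For such a point, $\Q(\tilde\theta)$ contains $K$ and has transcendence degree $\delta+\dim Z\geq\dim\Theta$. Hence $\tilde\theta$ is transcendental.

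Apply Lemma~\ref{lem:leading} to a transcendental $\tilde\theta$ in the fiber, rescale its nodes, and apply Lemma~\ref{lem:compare}. We find that, up to a permutation,
\[
\tilde h_j=a_jh_j+c_j\qquad(1\leq j\leq m)
\]
for some $a_j,c_j\in\C$. If we allow $a_j=0$, this condition on $\tilde\theta$ is Zariski closed. It therefore holds on the whole fiber.

For any $\tilde\theta$ in the fiber and any output $v$, condition (B) now shows that each polynomial $\varphi_{vj}(t)-\tilde\varphi_{vj}(a_jt+c_j)$ is constant. In particular, $a_j\neq0$. After a symmetry of layer $L-1$, the networks have the same last layer and the same node functions in layer $L-1$. Remove the last layer. The truncation of $\theta$ is transcendental, and its widths satisfy our hypotheses. The induction hypothesis completes the proof.
\end{proof}

\subsection{Proof of the spline theorem}

We apply Theorem~\ref{thm:poly} locally and show that the local symmetries agree.

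Selecting one polynomial piece on every edge, and moving constants into the biases, defines a surjective linear map from the spline parameters to $\Theta$. There are finitely many selections. Hence, for a generic spline KAN, every selected polynomial KAN has fiber equal to its orbit, and satisfies (B) for $k\leq r$ at the layers $0,\dots,L-1$. We impose two more conditions, in which $p_{vu}$ stands for any piece of $\varphi_{vu}$.
\begin{itemize}
\item[(C)] The polynomial $p_{vu}'$ has degree $r-1$ and no multiple root.
\item[(D)] For distinct $v,w\in V_l$ and distinct $u_1,u_2\in V_{l-1}$, there is no $\lambda$ such that $p_{vu_i}'-\lambda p_{wu_i}'$ has a multiple root for both $i=1$ and $i=2$.
\end{itemize}
Condition (C) is clearly generic. Under (C), the two discriminants arising in (D) are polynomials in $\lambda$ of full degree, with nonzero roots. Scaling $p_{vu_1}$ scales the roots of the first and leaves the second unchanged. Their resultant is therefore not identically zero, and (D) is generic.

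\begin{proof}[Proof of Theorem~\ref{thm:spline}]
Call an open ball in $\Omega$ \emph{good} if, in both networks, every edge function agrees with one of its pieces on the values it receives from that ball. Every nonempty open subset of $\Omega$ contains a good ball. To find one, pass through the layers in order, shrinking the ball until each nonconstant node avoids the breakpoints of its outgoing edges.

On a good ball, the two selected polynomial KANs have the same output, so they differ by a symmetry. Fix one such symmetry for each pair of selections that occurs. This gives finitely many symmetries.

Let $1\leq l<L$, and suppose inductively that, after a symmetry, the networks have the same node functions on $\Omega$ in the layers before $l$. Fix a node $\tilde v$ in layer $l$ of the second network. On each good ball, $\tilde h_{\tilde v}=ah_v+c$ for one of finitely many triples $(v,a,c)$, with $v\in V_l$ and $a\neq0$. By (B) at layer $l-1$, the selected pieces of $\tilde\varphi_{\tilde vu}$ and $a\varphi_{vu}$ differ by constants. Consequently,
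\begin{equation}\label{eq:glue}
\tilde h_{\tilde v}=ah_v+c,\qquad
\tilde\varphi_{\tilde vu}^{(i)}(h_u)=a\,\varphi_{vu}^{(i)}(h_u)\quad(i=1,2;\ u\in V_{l-1})
\end{equation}
on that ball. For each triple, take the closure in $\Omega$ of the union of its balls. These finitely many closed sets cover $\Omega$, and \eqref{eq:glue} holds on them by continuity.

Suppose that the sets for $(v,a,c)$ and $(w,a',c')$ meet at $x$. For every $u\in V_{l-1}$, the first two derivatives of $a\varphi_{vu}-a'\varphi_{wu}$ vanish at $h_u(x)$. If $v\neq w$, then $d_l\geq2$, so $d_{l-1}\geq2$ by admissibility, and (D) is violated. Hence $v=w$. Then (C) gives $a=a'$, and evaluation at $x$ gives $c=c'$.

The closed sets are thus disjoint. Since $\Omega$ is connected, only one triple occurs. The resulting map $\tilde v\mapsto v$ is a bijection, because it is one on any good ball. A single symmetry therefore matches layer $l$ on all of $\Omega$, and \eqref{eq:glue} matches its incoming edge functions up to constants. For the output layer, the same use of (B) gives \eqref{eq:glue} with $\tilde v=v$, $a=1$ and $c=0$.
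\end{proof}

\subsection{Proof of the analytic theorem}

We assume the hypotheses of Theorem~\ref{thm:analytic}. The bound on the number of hidden nodes will be used only in the final proof. We write $h_v,\varphi_{vu}$ for the data of the first network, and $p_w,\sigma_e$ for the node and edge functions of the second.

Two nonconstant analytic functions $F,G$ are \emph{dependent} if $dF\wedge dG\equiv0$, and \emph{independent} otherwise. Dependence is an equivalence relation. Near a point where $dF\neq0$, it means that $G=\rho(F)$ for a nonconstant analytic $\rho$.

Given a base point $x$, we identify a function $F$ with its Taylor series at $x$, in variables $z$, and set $\hat F:=F-F(x)$. If a univariate function $\rho$ is applied to $F$, we set $\hat\rho(t):=\rho(F(x)+t)-\rho(F(x))$. The next lemma is the degree comparison for this setting.

\begin{lemma}\label{lem:bol}
Let $F_0,\dots,F_n$ be nonconstant analytic functions on a ball $U\subseteq\R^{d_0}$, with $F_0$ independent of each of the others. Let $A_0,\dots,A_n$ be analytic on $U$, with $A_0\not\equiv0$. For all base points in a dense open subset of $U$, the formal series $\chi_0$ that occur in a relation
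\[
\sum_{k=0}^nA_k\,\chi_k(\hat F_k)=0,\qquad\chi_k\in\R[[t]],
\]
form a vector space of dimension at most $n(n+1)/2$.
\end{lemma}

\begin{proof}
Partition the indices into classes $C$ according to dependence; one class is $\{0\}$. For each class, choose one of its functions $F$ and set
\[
X_C:=(\partial_2F)\,\partial_1-(\partial_1F)\,\partial_2 .
\]
This vector field kills every $F_k$, $k\in C$. If the linear coordinates are chosen generally, the $X_C$ are nonzero and pairwise nonproportional on a dense open set.

The $|C|+1$ vectors $(X_C^iA_k)_{k\in C}$, $0\leq i\leq|C|$, are linearly dependent over the fraction field of the analytic functions on $U$. Hence some operator
\[
P_C=X_C^{\mu_C}+\sum_{i<\mu_C}c_{C,i}X_C^i,\qquad0\leq\mu_C\leq|C|,
\]
with coefficients in that field kills every $A_k$, $k\in C$. Choose the base point $x$ so that $A_0$ and the denominators of the $c_{C,i}$ do not vanish there, and so that the constant vector fields $\xi_C:=X_C(x)$ are nonzero and pairwise nonproportional.

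Given a relation, let $s_C$ be the restriction of $\sum_{k\in C}A_k\chi_k(\hat F_k)$ to the $(z_1,z_2)$-plane. The $X_C$ are tangent to this plane, so
\begin{equation}\label{eq:system}
\sum_Cs_C=0,\qquad P_Cs_C=0\quad\text{for all }C.
\end{equation}
The series $s_{\{0\}}$ determines $\chi_0$. It thus suffices to bound the dimension of the space $\mathcal R$ of formal solutions $(s_C)$ of \eqref{eq:system}.

Let $\mathcal R_j$ consist of the solutions without terms of degree below $j$. For such a solution, the lowest terms of $P_Cs_C=0$ show that the component of $s_C$ of degree $j$ lies in
\[
K_C:=\{\text{binary forms of degree $j$ killed by }\xi_C^{\mu_C}\},\qquad\dim K_C\leq\mu_C.
\]
So $\mathcal R_j/\mathcal R_{j+1}$ embeds in the kernel of the addition map $\bigoplus_CK_C\to\sum_CK_C$.

Binary forms of degree $j$ are dual to homogeneous constant-coefficient operators of order $j$. The annihilator of $K_C$ consists of the multiples of $\xi_C^{\mu_C}$. The annihilator of $\sum_CK_C$ therefore consists of the multiples of $\prod_C\xi_C^{\mu_C}$. With $\mu:=\sum_C\mu_C\leq n+1$, this gives $\dim\sum_CK_C=\min(\mu,j+1)$. The kernel thus has dimension at most $\max(0,n-j)$. Since $\bigcap_j\mathcal R_j=0$, summing over $j\geq0$ proves the bound.
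\end{proof}

\begin{lemma}\label{lem:pairwise}
The functions $h_v$, $v\in V_0\cup\dots\cup V_{L-1}$, are nonconstant and pairwise independent.
\end{lemma}

\begin{proof}
This is clear for the inputs. At an $r$-free point, the first derivatives of the edge functions form matrices $W_1,\dots,W_L$ with algebraically independent entries. Let $v$ lie in a hidden layer $l$. Its gradient is $\alpha J$, where $\alpha$ is a row of $W_l$ and $J:=W_{l-1}\cdots W_1$ has rank $s_l\geq2$. The entries of $\alpha$ occur neither in $J$ nor in the gradient of any other node of the layers $0,\dots,l$. Hence $\alpha J$ is nonzero and is not a multiple of any such gradient.
\end{proof}

We use the following derivations. Fix an $r$-free base point, nodes $v\in V_l$ and $u\in V_{l-1}$, and a polynomial $\chi\in\spn(t,\dots,t^r)$. By Definition~\ref{def:order}, some derivation $D$ of $\R$ satisfies $D\hat\varphi_{vu}=\chi$ and kills the series $\hat\varphi$ of every other edge. By \eqref{eq:chain},
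\begin{equation}\label{eq:vary}
D\hat h_v=\chi(\hat h_u),\qquad D\hat h_w=0\quad\text{for all other }w\in V_0\cup\dots\cup V_l.
\end{equation}

\begin{lemma}\label{lem:additive}
Let $0\leq l<L$. Suppose that $\sum_w\eta_w(h_w)$ is constant on a ball in $\Omega$, where $w$ ranges over $V_0\cup\dots\cup V_l$ and the $\eta_w$ are analytic on intervals.
\begin{enumerate}
\item If $l\geq1$, then $\eta_v$ is affine for every $v\in V_l$.
\item If only nodes of $V_l$ occur in the sum, then every $\eta_v$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), fix $v\in V_l$ and $u\in V_{l-1}$. At an $r$-free point of the ball, apply the derivation from \eqref{eq:vary} to the identity $\sum_w\hat\eta_w(\hat h_w)=0$. We obtain
\[
\eta_v'(h_v)\,\chi(\hat h_u)+\sum_w(D\hat\eta_w)(\hat h_w)=0.
\]
By Lemma~\ref{lem:pairwise}, one of the vector fields $X=(\partial_jh_u)\partial_i-(\partial_ih_u)\partial_j$ satisfies $Xh_v\not\equiv0$. Since $Xh_u=0$, applying $X$ gives
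\[
\eta_v''(h_v)(Xh_v)\,\chi(\hat h_u)+\sum_{w\neq u}(Xh_w)\,(D\hat\eta_w)'(\hat h_w)=0.
\]
The last sum has at most $N$ terms, because a connected graph with at most $N$ edges has at most $N+1$ nodes. Suppose that $\eta_v$ is not affine. Then Lemma~\ref{lem:bol} applies with $F_0=h_u$, and its dense open set contains an $r$-free point. There, $\chi$ ranges over a space of dimension $r>N(N+1)/2$, a contradiction.

Statement (2) is clear for $l=0$. For $l\geq1$, each $\eta_v$ is affine by (1), say with slope $c_v$. Thus $\sum_{u\in V_{l-1}}\bigl(\sum_vc_v\varphi_{vu}\bigr)(h_u)$ is constant. By induction, $\sum_vc_v\varphi_{vu}$ is constant for each $u$. Fix $u$. At an $r$-free point, the Taylor coefficients of orders $1,\dots,r$ of the $\varphi_{vu}$ form a $d_l\times r$ matrix with algebraically independent entries. Since $r>N\geq d_l$, its rows are linearly independent. So every $c_v$ is zero.
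\end{proof}

A non-output node $w$ of the second network is a \emph{copy} of a non-output node $v$ of the first if $p_w$ is nonconstant and $p_w,h_v$ are dependent. By Lemma~\ref{lem:pairwise}, no node is a copy of two different nodes. Each input is a copy of itself, so copies of hidden nodes are hidden.

\begin{lemma}\label{lem:peel}
Let $v\in V_l$, $l\geq1$. Suppose that $w$ is a copy of $v$, or that $v$ and $w$ are corresponding outputs. Then every $u\in V_{l-1}$ has a copy in a layer before that of $w$. In particular, every hidden node of the first network has a copy.
\end{lemma}

\begin{proof}
On some ball, $p_w=\rho(h_v)$ with $\rho$ analytic and nonconstant. For outputs, we take $\rho$ to be the identity. At an $r$-free point of this ball, apply the derivation from \eqref{eq:vary} to $\hat\rho(\hat h_v)=\hat p_w$. Using \eqref{eq:chain} repeatedly in the second network, we obtain
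\[
\rho'(h_v)\,\chi(\hat h_u)+(D\hat\rho)(\hat h_v)=\sum_eA_e\,(D\hat\sigma_e)(\hat p_{o(e)}).
\]
Here, $e$ ranges over the edges on paths to $w$, and $o(e)$ is the origin of $e$. The factor $A_e$ is the usual backpropagation factor: the sum, over paths from the end of $e$ to $w$, of the product of the derivatives of the edge functions along the path. It is an analytic function that depends neither on $D$ nor on the base point.

Terms with constant $p_{o(e)}$ vanish. If $w$ is an output, then $D\hat\rho=0$. Otherwise, the sum omits at least one edge, and $h_v$ is independent of $h_u$. In both cases, the identity has at most $N$ terms besides the first.

Suppose that no $o(e)$ is a copy of $u$. Then Lemma~\ref{lem:bol} applies with $F_0=h_u$ and $A_0=\rho'(h_v)$. At an $r$-free point of its dense open set, it gives $r\leq N(N+1)/2$, a contradiction. The last assertion follows by descending from the outputs.
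\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Every hidden node has a copy, and distinct nodes have distinct copies. Since the second network has no more hidden nodes than the first, taking copies is a bijection between the hidden nodes. On a suitable ball, the copy of each $v$ has node function $\rho_v(h_v)$, with $\rho_v$ analytic and nonconstant.

By Lemma~\ref{lem:peel}, the copies of $V_{l-1}$ all lie in earlier layers than the copies of $V_l$. The copies of each hidden layer $V_l$ therefore fill one or more consecutive layers of the second network. If they filled more than one, some $\rho_v(h_v)$ with $v\in V_l$ would be a sum of univariate functions of other nodes of $V_l$. This is impossible by Lemma~\ref{lem:additive}(2). So the depths and widths agree, and every copy lies in the layer of its original.

For hidden $v\in V_l$, the function $\rho_v(h_v)$ is now a sum of univariate functions of the nodes of $V_{l-1}$. By Lemma~\ref{lem:additive}(1), $\rho_v$ is affine. After a symmetry, all node functions agree on the ball, and hence on $\Omega$ by analyticity. Finally, subtract the two formulas for a node of layer $l$, where $1\leq l\leq L$. Lemma~\ref{lem:additive}(2) at layer $l-1$ shows that corresponding edge functions differ by constants.
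\end{proof}

\subsection{Networks with larger fibers}

The following examples show that three of our hypotheses cannot be dropped.

\begin{example}\label{ex:wide}
Suppose that $d_l>r\,d_{l-1}$ for a hidden layer of a polynomial KAN. Modulo constants, its node functions lie in the span of the $r\,d_{l-1}$ polynomials $h_u^k$, where $u\in V_{l-1}$ and $1\leq k\leq r$. So some nontrivial combination $\sum_vc_vh_v$ is constant. Fix $w\in V_{l+1}$, add $\lambda c_vt$ to each $\varphi_{wv}$, and adjust $b_w$. As $\lambda$ varies, we get a line of parameters with the same node functions. When these are nonconstant, only finitely many symmetries preserve them all. The generic fiber is therefore larger than the orbit, which completes the proof of Theorem~\ref{thm:poly}.
\end{example}

\begin{example}
Let $r=2$, $L\geq2$, $d_L=1$ and $d_{L-1}\geq2$. After completing squares, a generic output is $b+\sum_jw_jh_j^2$. Linear combinations of the $h_j$ are again valid node functions. The orthogonal group of this quadratic form thus moves the parameter within its fiber, and mixes the nodes. Hence the bound $r\geq3$ is sharp.
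\end{example}

\begin{example}\label{ex:narrow}
Suppose that $d_{l-1}=1$ for a hidden layer $l$ of an analytic KAN, and let $v\in V_l$ have nonconstant $h_v$. Since $v$ has one incoming edge, we may replace $h_v$ by $\sinh(\lambda h_v)$, $\lambda>0$, and undo this on the outgoing edges. No two of these node functions are affinely related. The network function therefore has infinitely many inequivalent representations with the same widths.
\end{example}

\section{Overparametrization}\label{sec:over}

In applications, the size of the underlying network is unknown, and one fits a larger one. Lemma~\ref{lem:peel} also covers this situation.

\begin{proposition}\label{prop:over}
In Theorem~\ref{thm:analytic}, drop the bound on the number of hidden nodes. Then every hidden node of the first network has a copy in the second, and distinct nodes have distinct copies. Every copy of a node of $V_l$ lies in layer $l$ or later, and the second network has depth at least $L$.
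\end{proposition}

\begin{proof}
The first assertions follow from Lemmas~\ref{lem:pairwise} and~\ref{lem:peel}. Starting from a copy of a node of $V_l$, Lemma~\ref{lem:peel} produces copies of nodes of $V_{l-1},\dots,V_0$ in strictly decreasing layers. The same holds when starting from an output, with $l=L$.
\end{proof}

\begin{corollary}
Let $L\geq2$ and $d_0,\dots,d_{L-2}\geq2$. Take edge functions $\sum_{k\geq1}\zeta_kt^k/k!$, with all coefficients $\zeta_k$ and all biases independent standard Gaussians. Almost surely, the conclusions of Proposition~\ref{prop:over} hold for every analytic KAN, of any size, that has the same function on some ball.
\end{corollary}

\begin{proof}
The edge functions are almost surely entire. Fix $r$, condition on the coefficients with $k>r$, and apply Lemma~\ref{lem:prevalent} on $\R^{d_0}$. This shows that the network is almost surely generic to every order, so any $N$ is allowed.
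\end{proof}

In a larger network, a copy need not be an affine function of its original.

\begin{example}
Take widths $(2,1,1)$, with hidden node $h=\alpha(x_1)+\beta(x_2)$ and output $\varphi(h)$. A network of widths $(2,2,1,1)$ can compute $p_\pm=e^{\alpha(x_1)}\pm e^{\beta(x_2)}$, then $(p_+^2-p_-^2)/4=e^h$, and finally apply $\varphi\circ\log$. For nonconstant $\alpha$ and $\beta$, its only copy of $h$ is $e^h$.
\end{example}

\section{Conclusion}

Under the width conditions above, the function of a generic KAN determines its hidden nodes and the parts of its edge functions that are used, whatever the depth. Cubic polynomials and cubic splines already have this property. For analytic edge functions, the only architectural obstruction is a hidden layer fed by a single node.

Our results concern exact equality of functions and generic, fully connected networks. They give no stability estimate, and do not cover sparse networks with prescribed symbolic edges. We do not know how far admissibility can be relaxed; for instance, it excludes cubic networks of widths $(2,5,1)$. Theorem~\ref{thm:spline} also omits the SiLU term that is added to each spline in \cite{liu}. Finally, it would be useful to lower the order required in Theorem~\ref{thm:analytic}.

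\begin{thebibliography}{99}

\bibitem{ah} J.~Alexander and A.~Hirschowitz. Polynomial interpolation in several variables. \emph{J. Algebraic Geom.} 4 (1995), 201--222.

\bibitem{bo} M.~C. Brambilla and G.~Ottaviani. On the Alexander--Hirschowitz theorem. \emph{J. Pure Appl. Algebra} 212 (2008), 1229--1251.

\bibitem{cc} L.~Chiantini and C.~Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354 (2002), 151--178.

\bibitem{dmk} I.~Dahlgren, G.~L. Marchetti, and K.~Kohn. Polynomial residual networks are generically identifiable. arXiv:2610.33738, 2026.

\bibitem{fronzi} M.~Fronzi. Global identifiability of shallow Kolmogorov--Arnold networks. arXiv:2612.09318, 2026.

\bibitem{ktb} J.~Kileel, M.~Trager, and J.~Bruna. On the expressive power of deep polynomial neural networks. \emph{NeurIPS}, 2019.

\bibitem{kmmm} K.~Kohn, G.~L. Marchetti, A.~Massarenti, and M.~Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.

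\bibitem{lang} S.~Lang. \emph{Algebra}. Revised third edition, Springer, 2002.

\bibitem{liu} Z.~Liu, Y.~Wang, S.~Vaidya, F.~Ruehle, J.~Halverson, M.~Solja\v{c}i\'c, T.~Y. Hou, and M.~Tegmark. KAN: Kolmogorov--Arnold networks. \emph{ICLR}, 2025.

\bibitem{mm} A.~Massarenti and M.~Mella. The Alexander--Hirschowitz theorem for neurovarieties. Preprint, 2025.

\bibitem{webs} J.~V. Pereira and L.~Pirio. \emph{An Invitation to Web Geometry}. Springer, 2015.

\bibitem{cheb} Sidharth SS et al. Chebyshev polynomial-based Kolmogorov--Arnold networks: an efficient architecture for nonlinear function approximation. arXiv:2405.07200, 2024.

\bibitem{shallow} Uniqueness of shallow Kolmogorov--Arnold networks: sparse nodes, few inputs, and exact reconstruction. arXiv:2612.38050, 2026.

\bibitem{usevich} K.~Usevich, R.~Borsoi, C.~D\'erand, and M.~Clausel. Identifiability of deep polynomial neural networks. \emph{NeurIPS}, 2025.

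\end{thebibliography}

\end{document}
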